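# A Short Proof of the Limit Theorem for Bagged Estimators Subject to Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note revisits the theorem of Lee, Tu and Ullah (2014) on a bagged slope estimator subject to a lower bound. The true slope is local to the bound, and the unconstrained estimator and its bootstrap version are asymptotically normal. One elementary inequality yields the limit law, and one Gaussian step each yields its mean and variance. The argument also identifies conditions that the original statement omits. The limit law holds if and only if one bootstrap mean is consistent. Given this, the mean and variance converge if and only if the squared normalized error is uniformly integrable, and the bagged forecast is equivalent to the unconstrained one if and only if a local design condition holds. Examples show that none of the three conditions can be dropped.

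**Key Words:** Bagging, Local monotonicity, Bootstrap consistency, Uniform integrability.

**JEL Classification:** C13; C14; C53.

## 1 Introduction

Economic theory often supplies the sign of a regression slope. Campbell and Thompson (2008) exploit such information by truncating the estimated slope at zero. Truncation creates a kink, which the bagging method of Breiman (1996) smooths by averaging over bootstrap samples. Bühlmann and Yu (2002) analyze this smoothing for threshold rules under local drift. Gordon and Hall (2009) apply bagging to a parameter with a known bound, and Hillebrand et al (2014) develop the idea for linear predictive regressions.

Lee, Tu and Ullah (2014), henceforth LTU, carry the method to kernel regression. Their main result, Theorem 5, gives the limit law, bias and variance of the bagged local slope and the limit law of the bagged forecast. Their Theorems 3 and 7 are parametric and semiparametric counterparts. (Numbers refer to the version dated September 2012.) Their proof splits the bootstrap average into two terms with indicators, takes a limit in each, and computes moments from a seven-part lemma on convolutions. Lee, Tu and Ullah (2015) bag a positivity constraint on a local average in a similar way.

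The limit law and its moments are due to these authors. This note contributes three things. First, we shorten the proof by keeping the positive part intact. Its bootstrap mean is an integral of the bootstrap distribution function, so bootstrap consistency applies directly and the limit passage becomes a single inequality. Second, we obtain the moments without auxiliary lemmas, and the twelve terms of LTU's second moment reduce to three. Third, we determine when the theorem holds. Read literally it is false, because convergence in distribution does not control expectations and because the forecast result can fail at a boundary point. We give necessary and sufficient conditions for the slope results, and we prove the forecast result under a weaker design condition than the one used in LTU's proof.

The tools are classical. The integral representation is the stop-loss transform (Müller and Stoyan 2002), and the variance step is the identity of Stein (1981). Ghosh et al (1984) show that rare resamples can ruin a bootstrap moment. Hahn and Liao (2021) show that the resulting error in a bootstrap second moment is one-sided, and our converse uses the same phenomenon.

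Section 2 defines the estimators. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Estimation with a Slope Constraint

Fix an evaluation point $x$. Let $\tilde\beta$ estimate the slope $\beta$ of the regression function $m$ at $x$, and let $\beta_1$ be a known lower bound. Write $P^*$ and $E^*$ for bootstrap probability and expectation given the data. The constrained estimator and its bagged version, which is assumed finite, are
$$
\bar\beta=\max\{\tilde\beta,\beta_1\},\qquad \hat\beta=E^*\max\{\tilde\beta^*,\beta_1\}.
$$
Let $\bar x(x)$ and $\bar y(x)$ be the sample means with kernel weights $K((x_t-x)/h)$. The local linear forecast and the bagged forecast are
$$
\tilde m=\bar y(x)+\tilde\beta\,[x-\bar x(x)],\qquad \hat m=\bar y(x)+\hat\beta\,[x-\bar x(x)]. \tag{1}
$$

Let $a_n$ and $c_n$ be the positive normalizing constants of the slope and the forecast. In LTU's notation, $a_n=\gamma_1(n,h)/\sigma_\beta(x)$ and $c_n=\gamma_2(n,h)/\sigma_m(x)$. Define
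$$
Z_n=a_n(\tilde\beta-\beta),\qquad W_n=a_n(\tilde\beta^*-\tilde\beta),\qquad T_n=a_n(\hat\beta-\beta).
$$
Throughout, $Z$ and $W$ are independent standard normal variables with CDF $\Phi$ and density $\varphi$. LTU's hypotheses for the slope are contained in the following assumption.

**Assumption 1.** (i) $Z_n\xrightarrow{d}Z$. (ii) $P^*(W_n\le w)\xrightarrow{p}\Phi(w)$ for every $w$. (iii) $a_n(\beta-\beta_1)=b$ for a real constant $b$.

Since $\Phi$ is continuous, Pólya's theorem turns (ii) into
$$
\Delta_n\equiv\sup_w|P^*(W_n\le w)-\Phi(w)|\xrightarrow{p}0 .
$$

With $u^+=\max\{u,0\}$ and $u^-=(-u)^+$, put
$$
G(t)=E(t+W)^+=t\Phi(t)+\varphi(t).
$$
Then $G>0$, $G'=\Phi$, $G(-\infty)=0$ and $G(t)=t+G(-t)$. Finally, let
$$
r_n=E^*W_n^+-\varphi(0),\qquad \rho_n=\frac{c_n}{a_n}\,[x-\bar x(x)].
$$
Thus $r_n$ is the error of the bootstrap in estimating $EW^+$, and $\rho_n$ measures the imbalance of the design around $x$. Convolution is denoted by $*$. Uniform integrability is understood after discarding finitely many terms.

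## 3 Sampling Properties of Bagged Estimators

### 3.1 Nonparametric Estimator

**Theorem 1.** Under Assumption 1,
$$
T_n=Z_n+G(-b-Z_n)+r_n+o_p(1). \tag{2}
$$

1. $T_n\xrightarrow{d}L$ if and only if $r_n\xrightarrow{p}0$, where
$$
L=Z+G(-b-Z)=Z-(Z+b)\Phi(-b-Z)+\varphi(-b-Z).
$$

In parts 2–4, suppose that $r_n\xrightarrow{p}0$.

2. The mean of $L$ is
$$
\mu(b)=\sqrt2\,G(-b/\sqrt2)=2\varphi*\varphi(-b)-b\,\Phi*\varphi(-b).
$$
Moreover, $ET_n\to\mu(b)$ if and only if $\{T_n\}$ is uniformly integrable.

3. The variance of $L$ is
$$
v(b)=1+(G^2-2\Phi)*\varphi(-b)-\mu(b)^2 .
$$
Moreover, $(ET_n,\operatorname{Var}T_n)\to(\mu(b),v(b))$ if and only if $\{T_n^2\}$ is uniformly integrable.

4. $c_n(\hat m-\tilde m)\xrightarrow{p}0$ if and only if $\rho_n\xrightarrow{p}0$. In that case, for any bias term $B_m$,
$$
c_n(\tilde m-m(x)-B_m)\xrightarrow{d}Z\quad\text{implies}\quad c_n(\hat m-m(x)-B_m)\xrightarrow{d}Z .
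$$

**Remark 1(a).** Parts 1–4 correspond to parts 1–4 of LTU's Theorem 5. Appendix B checks that $v(b)$ equals their variance expression. Their part 3 prints the normalization $a_n^{1/2}$, a misprint for the $a_n$ used in their proof.

**Remark 1(b).** The tail conditions cost no generality. By the equivalences, Theorem 1 proves LTU's parts 1–3 in every model where those three conclusions are true. If bias and variance are taken to mean the moments of the limit law, uniform integrability is not needed.

**Remark 1(c).** LTU's proof of part 4 uses the bound $\bar x(x)-x=O_p(1/\gamma_2)$, which is not among their stated hypotheses. That bound gives $\rho_n=O_p(1/\gamma_1)=o_p(1)$, so our design condition is weaker. □

### 3.2 Sufficient Conditions

The next result is not used to prove Theorem 1. It gives simple ways to verify the conditions.

**Theorem 2.** Let Assumption 1 hold.

1. If $E^*W_n^2=O_p(1)$, then $r_n\xrightarrow{p}0$.

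2. If $EZ_n^2\to1$ and $EW_n^2\to1$, then $r_n\xrightarrow{p}0$ and $\{T_n^2\}$ is uniformly integrable.

3. Let the $x_t$ be i.i.d. with a bounded density $f$ that is continuous and positive at $x$. Let $K$ be a bounded symmetric density with finite variance. If $h\to0$, $nh\to\infty$ and $c_n/a_n=O(1/h)$, then $\rho_n\xrightarrow{p}0$.

4. Let $\hat\beta$ be computed from $J=J_n\to\infty$ conditionally i.i.d. bootstrap draws. Theorem 1 remains valid when $E^*$, in both $\hat\beta$ and $r_n$, is the average over these draws. If also $J\Delta_n\xrightarrow{p}0$, then this version of $r_n$ tends to zero in probability.

**Remark 2.** Part 3 covers the usual local linear rates $\gamma_1=\sqrt{nh^3}$ and $\gamma_2=\sqrt{nh}$. In part 4, the sequence $J=\min\{n,\lfloor(E\Delta_n)^{-1/2}\rfloor\}$ always qualifies. Hence, when the number of draws grows slowly enough, the limit law holds under Assumption 1 alone. □

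### 3.3 Parametric and Semiparametric Estimators

Parts 1–3 of Theorem 1 use nothing about the construction of $\tilde\beta$. They therefore give parts 1–3 of LTU's Theorems 3 and 7 as well, under the same tail conditions. The limit printed in Theorem 7 lacks the term $-b\Phi(-b-Z)$, and should be $L$.

**Remark 3(a).** Part 4 of LTU's Theorem 3 concerns the constrained forecast without bagging. For fixed $\beta>\beta_1$, consistency gives $P(\bar\beta=\tilde\beta)\to1$, and the claim follows.

**Remark 3(b).** Part 4 of LTU's Theorem 7 bags the whole forecast, and we obtain it only under further conditions. Their semiparametric fit is a least squares line plus a local linear fit to its residuals. Local linear smoothing reproduces lines, so at a common bandwidth this fit is $\tilde m$. With their bound $\beta_1=0$, the bagged forecast is $\hat m_{sp}=E^*\{\bar y^*(x)+\bar\beta^*[x-\bar x^*(x)]\}$. Hence
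$$
c_n(\hat m_{sp}-\tilde m)=c_nE^*(\tilde m^*-\tilde m)+E^*\big[\rho_n^*\,(Z_n+b+W_n)^-\big].
$$
Suppose the first term is $o_p(1)$, as LTU's proof takes it to be. If also $E^*(\rho_n^*)^2\xrightarrow{p}0$ and $E^*W_n^2=O_p(1)$, the second term is $o_p(1)$ by the Cauchy–Schwarz inequality. Then $\hat m_{sp}$ inherits the limit law of $\tilde m$. □

## 4 Counterexamples

In each example $\beta_1=0$ and $\beta=b/a_n$, with any $b>0$.

**Example 1 (the limit law).** Let $X_1,\dots,X_n$ be i.i.d. $N(\beta,1)$, let $a_n=\sqrt n$, and resample with replacement. Take
$$
\tilde\beta=\bar X+n^n1_{\{X_1=\dots=X_n\}} .
$$
For $n\ge2$, $\tilde\beta=\bar X$ almost surely, and a resample is constant with probability $n^{1-n}\to0$. Assumption 1 therefore holds, as it does for the sample mean. The constant resamples alone give $\hat\beta\ge n+n^{1-n}\min_iX_i$, so $T_n\xrightarrow{p}\infty$.

**Example 2 (the moments).** Let $Z_n=Z+n1_{\{\Phi(Z)>1-n^{-1/2}\}}$, and let $W_n$ be exactly standard normal given the data. Assumption 1 holds and $r_n=0$. But $T_n\ge Z_n$, so $ET_n\ge\sqrt n$.

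**Example 3 (the forecast).** Let $y_t=\beta x_t+u_t$, with i.i.d. uniform regressors on $[0,1]$ and independent standard normal errors. Use local linear estimation at $x=0$ with the uniform kernel on $[-1,1]$, where $h\to0$ and $nh^3\to\infty$. Bootstrap by adding fresh standard normal errors to the fitted line. Set $a_n=\sqrt{nh^3/12}$ and $c_n=\sqrt{nh}/2$.

Given the regressors, $Z_n$, $W_n$ and $c_n(\tilde m-m(0))$ are centered normal with variances tending to one in probability. So LTU's hypotheses hold with $B_m=0$, and $r_n\xrightarrow{p}0$. However, $\bar x(0)/h\xrightarrow{p}1/2$, whence $\rho_n\xrightarrow{p}-\sqrt3/2$. By (1) and (2), every subsequential limit of
$$
c_n(\hat m-m(0))=c_n(\tilde m-m(0))+\rho_n(T_n-Z_n)
$$
has mean $-\sqrt3\,\mu(b)/2\ne0$. The limit cannot be standard normal.

## 5 Conclusions

Under local drift and bootstrap consistency, bagging replaces the positive part by its Gaussian average $G$, up to one additive error $r_n$. The limit law, its moments and the forecast result all follow from this fact. It also shows what an application must check beyond asymptotic normality: the upper tail of the bootstrap distribution, uniform integrability if moments are to converge, and the balance of the design if forecasts are the object.

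## Appendix

### A Proofs of the Theorems

We use one standard fact about moments (Billingsley 1999, Theorems 3.5 and 3.6):

(UI) If $0\le X_n\xrightarrow{d}X$ and $EX<\infty$, then $EX_n\to EX$ if and only if $\{X_n\}$ is uniformly integrable.

**Proof of Theorem 1.** Put $G_n(t)=E^*(t+W_n)^+$. By the definition of $\hat\beta$,
$$
T_n=G_n(Z_n+b)-b .
$$
For all real $t$ and $w$, we have $(t+w)^+=w^++\int_0^t1_{\{w>-s\}}\,ds$. Average this over $w=W_n$ and over $w=W$, and subtract:
$$
|G_n(t)-G(t)-r_n|=\Big|\int_0^t\big[P^*(W_n>-s)-\Phi(s)\big]\,ds\Big|\le|t|\,\Delta_n . \tag{3}
$$
This holds for all $t$ at once, so we may take $t=Z_n+b=O_p(1)$. Since $G(t)=t+G(-t)$, we obtain (2). Write $Y=-b-Z$.

*Part 1.* If $r_n\xrightarrow{p}0$, then (2) and the continuity of $G$ give $T_n\xrightarrow{d}Z+G(Y)=L$.

*Part 2.* Since $W-Z$ has the law of $\sqrt2\,W$,
$$
EL=EG(Y)=E(W-Z-b)^+=\sqrt2\,G(-b/\sqrt2).
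$$
The second form of $\mu(b)$ follows because $\varphi*\varphi$ and $\Phi*\varphi$ are the density and CDF of $N(0,2)$. For the equivalence, apply (UI) to $T_n+b\ge0$.

*Part 3.* Integration by parts gives $E[ZG(Y)]=-E\Phi(Y)$. Therefore
$$
EL^2=1+E[G(Y)^2-2\Phi(Y)]=1+(G^2-2\Phi)*\varphi(-b).
$$
For the equivalence, apply (UI) to $T_n^2$, noting that uniform integrability of $\{T_n^2\}$ implies that of $\{T_n\}$.

*Part 4.* By (1), $c_n(\hat m-\tilde m)=\rho_n(T_n-Z_n)$. By (2), $T_n-Z_n\xrightarrow{d}G(Y)>0$, so this factor and its reciprocal are both $O_p(1)$. This proves the equivalence, and Slutsky's theorem gives the limit law.

*Converse in part 1.* Take $t=-M<0$ in (3). As $G_n\ge0$, we get $r_n\ge-G(-M)-M\Delta_n$. Letting $n\to\infty$ and then $M\to\infty$ shows that $r_n^-\xrightarrow{p}0$. Now suppose $T_n\xrightarrow{d}L$. The pair $(T_n,\,Z_n+G(-b-Z_n))$ is tight, and by (2) each subsequential limit $(T',L')$ satisfies $T'\ge L'$ almost surely. Both coordinates have the law of $L$, which is integrable, so $T'=L'$ almost surely. By (2) again, $r_n\xrightarrow{p}0$. □

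**Proof of Theorem 2.** For $M>0$, inequality (3) gives
$$
|r_n|\le G_n(-M)+G(-M)+M\Delta_n . \tag{4}
$$

*Part 1.* Since $(w-M)^+\le w^2/(4M)$, we have $G_n(-M)\le E^*W_n^2/(4M)$. Let $n\to\infty$ and then $M\to\infty$ in (4).

*Part 2.* Markov's inequality gives $E^*W_n^2=O_p(1)$, so part 1 applies. Assumption 1(ii) implies $W_n\xrightarrow{d}W$ unconditionally. By (UI), $\{Z_n^2\}$ and $\{W_n^2\}$ are uniformly integrable, and hence so are the conditional expectations $E^*W_n^2$. Finally, $T_n=E^*\max\{Z_n+W_n,-b\}$ gives $T_n^2\le3(b^2+Z_n^2+E^*W_n^2)$.

*Part 3.* Put $U_t=(x_t-x)/h$ and $S_j=(nh)^{-1}\sum_tU_t^jK(U_t)$ for $j=0,1$. Then $ES_j\to f(x)\int u^jK(u)\,du$ by dominated convergence, and $\operatorname{Var}S_j=O(1/(nh))$. Thus $[\bar x(x)-x]/h=S_1/S_0\xrightarrow{p}0$.

*Part 4.* Let $\Delta_n'$ be the Kolmogorov distance between $\Phi$ and the empirical law of the $J$ draws of $W_n$. The empirical CDF of $J$ i.i.d. draws is farther than $\varepsilon$ from their CDF with probability at most $2e^{-2J\varepsilon^2}$ (Massart 1990). Hence $\Delta_n'\le\Delta_n+O_p(J^{-1/2})$. The proof of Theorem 1, and (4), therefore apply to the empirical law with $\Delta_n'$ in place of $\Delta_n$.

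Now let $J\Delta_n\xrightarrow{p}0$ and take $M=J^{1/4}$. The conditional probability that some draw exceeds $M$ is at most $J\Delta_n+J\Phi(-M)\xrightarrow{p}0$. If none does, the first term in (4) is zero. The other two terms, $G(-M)$ and $M\Delta_n'$, tend to zero in probability. □

### B The Two Forms of the Variance

LTU state the variance as $1+A+C-\mu(b)^2$, where, with every convolution evaluated at $-b$,
$$
\begin{aligned}
A&=\Phi^2*(\varphi''+\varphi-2b\varphi'+b^2\varphi)+2(\Phi\varphi)*(\varphi'-b\varphi)+\varphi^2*\varphi,\\
C&=-2\Phi*(\varphi''+\varphi-b\varphi')-2\varphi*\varphi'.
\end{aligned}
$$
We have only collected their terms. Substitute $\varphi'(z)=-z\varphi(z)$ and $\varphi''(z)+\varphi(z)=z^2\varphi(z)$, and recall that $Y=-b-Z$. This gives
$$
\begin{aligned}
A&=E\big[Y^2\Phi(Y)^2+2Y\Phi(Y)\varphi(Y)+\varphi(Y)^2\big]=EG(Y)^2,\\
C&=2E\big[ZY\Phi(Y)+Z\varphi(Y)\big]=2E[ZG(Y)].
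\end{aligned}
$$
Hence $1+A+C=EL^2$, and their expression equals $v(b)$. □
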